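# The Optimal Phase Transition of Data Stream Clustering: Making the Most of a Banded Kernel Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that stores only the last $L$ samples of a stream in $\mathbb R^p$ sees a band $K_L$ of their Gram matrix. For a two-class Gaussian mixture, Lebeau, Couillet and Chatelain located the phase transition of spectral clustering on a circulant approximation of $K_L$, and left its optimality open. We determine the information-theoretic phase transition for $K_L$ itself. Below an explicit threshold, no function of $K_L$ correlates with the classes. Above it, a different banded matrix, built from inverses of overlapping blocks of $K_L$, has an isolated eigenvalue, and its eigenvector yields a better-than-random clustering in polynomial time. For long streams with $L/p\to\ell<1$, the critical signal power $\theta$ solves
$$\ell\theta^2+\theta(1+\theta)\sqrt{-2\ell-2\log(1-\ell)}=1 .$$
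It is strictly smaller than the previously known threshold for every $\ell$, and the ratio of the two tends to $0$ as $\ell\to1$.

## 1. Introduction

Clustering a data stream under a memory constraint means that most pairs of samples are never compared. If $x_1,\dots,x_n\in\mathbb R^p$ pass through a buffer of size $L$, the available similarities form the matrix
$$[K_L]_{i,k}=\tfrac1p\,x_i^\top x_k\,\mathbf 1_{|i-k|<L}.$$
We ask how strong the signal must be for $K_L$ to reveal anything about the classes.

Lebeau, Couillet and Chatelain (2022), hereafter LCC, introduced this model with $n,p,L$ of the same order. Their Theorem 3.1 is a deterministic equivalent for the resolvent of $K_L$ when the band is replaced by a circulant mask. For the mixture $\mathcal N(\pm\mu,I_p)$, it leads to a phase transition in $\|\mu\|^2$ for the isolated eigenvalues and their eigenvectors (their Theorem 3.3). The return to the true mask is supported by simulations, and information-theoretic optimality is stated as an open problem.

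Without a memory constraint, the spectral transition at $\|\mu\|^2=\sqrt{p/n}$ (Baik & Silverstein, 2006) is optimal for two classes (Banks et al., 2018; Miolane, 2017). Thresholds and optimal spectral methods are also known for spiked matrices with independent noise entries of unequal variances (Behne & Reeves, 2021; Guionnet et al., 2022; Pak et al., 2023; Mergny et al., 2024). Even (2026) treats mixtures in which entries of the data matrix are missing. These results do not cover $K_L$, whose noise entries are dependent. Masked Gram matrices without a signal are studied by Jurczak (2015) and Brennan et al. (2021).

We replace the phase transition of LCC by the best possible one, for the true mask. Our contributions are the following:

- we define an explicit threshold $\theta^*$ and prove that no estimator based on $K_L$ beats random guessing when $\|\mu\|^2<\theta^*$;
- we construct a banded matrix whose smallest eigenvalue isolates when $\|\mu\|^2>\theta^*$, and derive a clustering algorithm from it;
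- we compute $\theta^*$ in closed form for long streams and prove that it lies strictly below the threshold of LCC.

Section 2 sets up the model. Section 3 states the phase transition (Theorem 3.2) and the behavior of the new matrix (Theorem 3.3). Section 4 compares the thresholds and gives the algorithm. Section 5 lists what remains open.

**Proofs and borrowed ideas.** The proofs are in the appendices. They use the factorization of Wishart laws on decomposable graphs (Dawid & Lauritzen, 1993). Our matrix is the Hessian of a log-posterior, in the spirit of the Bethe and Kikuchi Hessians (Saade et al., 2014; Wein et al., 2019). The impossibility proof is a conditioned second moment argument, as in Banks et al. (2018) and Perry et al. (2018). The other direction interpolates with Gaussian side channels (Guerra, 2003; Barbier & Macris, 2019). It adds samples one at a time, as Brennan et al. (2021) do for masked Wishart matrices.

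## 2. Model and problem setting

### 2.1. General framework

**Assumption 2.1.** The samples are $x_i=j_i\mu+z_i$, where the labels $j_i$ are uniform on $\{\pm1\}$, $z_i\sim\mathcal N(0,I_p)$, and all these variables are independent. The signal power $\theta=\|\mu\|^2$ is fixed.

**Assumption 2.2.** As $p\to\infty$, $L/p\to\ell\in(0,1)$ and $n/p\to\tau\in[\ell,\infty)$.

In the notation of LCC, $\tau=1/c$ and $\ell=\varepsilon/(2c)$.

*Remark 2.3.* If $L>p$, any $p$ consecutive samples almost surely form a basis, and $K_L$ gives the coordinates of the next sample in that basis. Then $K_L$ determines the whole Gram matrix and the problem is the offline one. This is why we take $\ell<1$.

Write $X=[x_1\cdots x_n]$ and $G=X^\top X$. For an index set $A$, let $G_A$ be the principal submatrix of $G$. Its inverse $G_A^{-1}$ is padded with zeros when needed. Let $\Pi_A$ be the orthogonal projection on the span of $(x_i)_{i\in A}$, and $\Pi_A^\perp=I-\Pi_A$.

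### 2.2. Block masks

Given integers $d,m,N$, cut $\{1,\dots,Nd\}$ into consecutive blocks $B_1,\dots,B_N$ of size $d$, and put
$$S_t=\bigcup_{s\ge1,\ t-m<s<t}B_s,\qquad C_t=S_t\cup B_t .$$
The *block observation* is $\mathcal G=(G_{C_t})_{t\le N}$. It contains all entries of $G$ among these samples with $|i-k|\le(m-1)d$, and none with $|i-k|\ge md$. Hence $K_L$ is sandwiched between two block observations. Let $\mathcal A$ be the family of nonempty sets among the $C_t$ and $S_t$. For a function $F$ of a set, with $F(\emptyset)=0$, write
$$\Delta[F(A)]=\sum_{t=1}^N\big(F(C_t)-F(S_t)\big).$$

## 3. Main results

### 3.1. The information-theoretic phase transition

For $k\in[0,1)$ define
$$b(k)=\frac{1-k}{1+k\theta},\qquad w(k)=\frac{1+\theta}{1-k},\qquad \alpha(k)=\frac{1-k}{(1+k\theta)^2},\qquad \Omega(k)=\int_0^kw^2=\frac{(1+\theta)^2k}{1-k}.$$
These functions satisfy
$$w=\theta+1/b,\qquad \alpha=b^2/(1-k),\qquad (1/\alpha)'=w^2-\theta^2. \tag{1}$$
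Let $I_v=[\max(v-\ell,0),v]$ be the content of the memory at rescaled time $v$. Define integral operators on $L^2[0,\tau]$ by the kernels
$$\mathcal V(v,t)=\alpha(|I_v|)\,w(|I_v\cap[0,t]|)^2\,\mathbf 1_{t\in I_v},\qquad \mathcal N(v,v')=\alpha(|I_v|)\,\alpha(|I_{v'}|)\,\Omega(|I_v\cap I_{v'}|).$$
Since $\mathcal V$ is a Volterra operator with bounded kernel, we may set
$$\mathcal M_\theta=\theta^2(I-\mathcal V)^{-1}\mathcal N(I-\mathcal V^*)^{-1}.$$

**Proposition 3.1** (The threshold). *The norm $\|\mathcal M_\theta\|$ is continuous in $(\theta,\ell,\tau)$ and strictly increasing in $\theta$. It equals $1$ at a unique point $\theta^*=\theta^*(\ell,\tau)>0$. This point is nonincreasing in $\tau$, and $\theta^*(\ell,\ell)=\ell^{-1/2}$.*

*Proof.* See Appendix B. □

For $\tau=\ell$, the whole stream fits in memory and we recover the offline threshold.

**Theorem 3.2** (Optimal phase transition). *Let Assumptions 2.1 and 2.2 hold.*

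1. *If $\theta<\theta^*$, every possibly randomized estimator $\hat\jmath(K_L)\in[-1,1]^n$ satisfies $\mathbb E|\hat\jmath^\top j|/n\to0$.*
2. *If $\theta>\theta^*$, there are $\eta>0$ and a polynomial-time estimator $\hat\jmath(K_L)\in\{\pm1\}^n$ such that $\mathbb P(|\hat\jmath^\top j|\ge\eta n)\to1$.*

*Proof.* See Appendix C for part 1 and Appendix D.5 for part 2. □

### 3.2. A spike that appears at the optimal threshold

Fix a stride $\delta>0$ and take $d=\lfloor\delta p\rfloor$, $m=\lceil\ell/\delta\rceil-1$ and $N=\lceil\tau/\delta\rceil-1$. For large $p$, the observation $\mathcal G$ is then a function of $K_L$. Given a tuning parameter $\vartheta>0$, define the $Nd\times Nd$ matrix
$$H=H(G)=\Delta\big[(p+\vartheta|A|)\,G_A^{-1}\big]-\frac{\vartheta}{1+\vartheta}\,I. \tag{2}$$
Its bandwidth is at most $L$, so it takes no more storage than $K_L$.

**Theorem 3.3** (Isolated eigenvalue and alignment). *Fix $\vartheta>\theta^*$. For every sufficiently small $\delta>0$, the following hold.*

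1. *If $\theta=0$, then $\lambda_{\min}(H)\ge-o_{\mathbb P}(1)$.*
2. *If $\vartheta<\theta\le2\vartheta$, there is $\eta>0$ such that, with probability tending to $1$,*
$$\lambda_{\min}(H)\le-\eta\qquad\text{and}\qquad\max_{A\in\mathcal A}\big|j^\top pG_A^{-1}f\big|\ge\eta\sqrt n .$$
*Here $f$ is a uniformly chosen unit eigenvector for $\lambda_{\min}(H)$.*

*Part 2 also holds for every deterministic sequence of labels in $\{\pm1\}$.*

*Proof.* See Appendix D. □

The vectors $pG_A^{-1}f$ have bounded norm and there are at most $2N$ of them. Thus one of boundedly many explicit vectors is aligned with $j$. Every $\theta>\theta^*$ is covered by some choice of $\vartheta$.

## 4. Clustering at the optimal threshold

### 4.1. Performance versus memory

By Theorem 3.3 of LCC, the dominant spike of the circulant model, on which their algorithm relies, exists exactly when
$$\frac pn\sum_{l=0}^{n-1}\frac{\psi_l^2}{\big((1+\theta)\psi_0-\psi_l\big)^2}<1. \tag{3}$$
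Here the $\psi_l$ are the eigenvalues of the circulant mask, and $\psi_0=2L-1\le n$.

**Proposition 4.1** (Long streams). *As $\tau\to\infty$, $\theta^*(\ell,\tau)$ decreases to the positive root $\theta_\infty$ of*
$$\ell\theta^2+\theta(1+\theta)\sqrt{-2\ell-2\log(1-\ell)}=1. \tag{4}$$
*For every $\ell\in(0,1)$ we have $\theta_\infty<(2\ell)^{-1/2}-\frac14$, whereas (3) requires $\theta>\sqrt{p/(2L-1)}-\frac14$.*

*Proof.* See Appendix B. □

The resulting thresholds on a long stream are as follows.

| $\ell$ | One batch of $L$ samples | LCC | Optimal |
|---|---|---|---|
| $0.5$ | $1.414$ | $\ge0.750$ | $0.707$ |
| $0.9$ | $1.054$ | $\ge0.495$ | $0.378$ |
| $\to1$ | $1$ | $\ge0.457$ | $0$ |

### 4.2. Clustering algorithm

A fourth cumulant identifies an informative vector among those of Theorem 3.3.

**Algorithm 1.** Input: $K_L,\vartheta,\delta$.

1. As each block $B_t$ arrives, add its two terms to the matrix (2).
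2. Compute $f$ and the vectors $y^A=p^{3/2}G_A^{-1}f$ for $A\in\mathcal A$.
3. Find the pair $(A,t)$ that maximizes
$$3\Big(\frac1d\sum_{i\in B_t}(y^A_i)^2\Big)^2-\frac1d\sum_{i\in B_t}(y^A_i)^4 .$$
4. Output $\hat\jmath_i=\operatorname{sign}(y_i^A)$ for $i\in B_t$, and independent random signs elsewhere.

The last step uses a single block, which is enough to reach the threshold. We make no attempt to optimize the constant $\eta$.

## 5. Concluding remarks

For two symmetric classes, clustering from $K_L$ has a sharp threshold with no computational gap. Theorem 3.2 concerns functions of $K_L$, and does not constrain streaming algorithms that store other summaries of the data. Unlike LCC, we give no formula for the alignment above the threshold, and our algorithm needs $\theta$ up to a factor of two. The optimal error rate, the boundary cases $\theta=\theta^*$ and $\ell=1$, and mixtures with more classes are not treated here.

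## A. Toolbox

Throughout, $K$ and $c_0$ denote positive constants that may change from line to line.

### A.1. Wishart matrices

We also use the model with *Gaussian labels*, in which $j_i\sim\mathcal N(0,1)$. In both models put $u=\mu/\|\mu\|$ and $h=X^\top u$, so that $h-\sqrt\theta j$ is standard Gaussian. Then
$$G=W+hh^\top,$$
where $W$ is a Wishart matrix with $p-1$ degrees of freedom, independent of $(j,h)$.

Let $|A|/p$ stay bounded away from $1$. The standard bounds on singular values of Gaussian matrices put the spectra of $G_A/p$ and $W_A/p$ in a fixed compact subset of $(0,\infty)$, with probability tending to $1$. Given $h$, the variable $h^\top W_A^{-1}h$ has the law of $\|h_A\|^2/\chi^2_{p-|A|}$. Therefore
$$\|\Pi_A^\perp u\|^2=1-h^\top G_A^{-1}h=\frac1{1+h^\top W_A^{-1}h}=b(|A|/p)+O_{\mathbb P}(p^{-1/2}). \tag{5}$$
These probability bounds are uniform in $A$.

We use the following case of the strong asymptotic freeness of GOE and deterministic matrices (Fan et al., 2021, Section 4.2).

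**Proposition A.1.** *Consider a fixed self-adjoint polynomial in a normalized GOE matrix and in the coordinate projections of a finite partition, whose parts have positive limiting proportions. Almost surely, its empirical spectral measure converges to a deterministic law, and its extreme eigenvalues converge to the edges of the support of that law.*

### A.2. Gaussian channels

Suppose that an observation contains $\sqrt{\gamma_v}\,U_v+g_v$ for finitely many random vectors $U_v$, with independent standard Gaussian noises $g_v$. Let $F(\gamma)$ be its Kullback–Leibler divergence from a reference law under which these channels output independent pure noise. The identities of Guo et al. (2005) and Payaró & Palomar (2009) read
$$\partial_vF=\tfrac12\,\mathbb E\big\|\mathbb E[U_v\mid\text{obs}]\big\|^2,\qquad\partial_{v'}\,\mathbb E\big\|\mathbb E[U_v\mid\text{obs}]\big\|^2=\mathbb E\big\|\operatorname{Cov}(U_v,U_{v'}\mid\text{obs})\big\|_F^2. \tag{6}$$

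A *weak observation* of a random vector $\sigma$ is a pair $\xi=(s,\sqrt s\,\sigma+g)$. Here $s$ is uniform on $[0,p^{-1/2}]$, $g$ is standard Gaussian, and both are independent of everything else. The next lemma is a standard device; see El Alaoui & Montanari (2022).

**Lemma A.2.** *Let $\mathbb E\|\sigma\|^2=O(p)$ and let $\mathcal F$ be any other observation. Then*
$$I(\sigma;\xi\mid\mathcal F)=O(\sqrt p),\qquad\mathbb E\|\operatorname{Cov}(\sigma\mid\mathcal F,\xi)\|_F^2=O(p^{3/2}).$$
*Let $\bar\sigma$ be the posterior mean given $(\mathcal F,\xi)$ and let $\sigma'$ be an independent posterior sample. If $M$ is $\mathcal F$-measurable and $\|M\|=O_{\mathbb P}(1)$, then $\sigma^\top M\sigma'$ and $\bar\sigma^\top M\sigma$ both equal $\bar\sigma^\top M\bar\sigma+o_{\mathbb P}(p)$.*

*Proof.* The mutual information is at most $\frac12\mathbb Es\,\mathbb E\|\sigma\|^2$. By (6), the integral over $s$ of $\mathbb E\|\operatorname{Cov}\|_F^2$ is at most $\mathbb E\|\sigma\|^2$. The two bilinear forms have conditional mean $\bar\sigma^\top M\bar\sigma$ and conditional variance at most $\|M\|^2(\|\operatorname{Cov}\|_F^2+2\|\operatorname{Cov}\|\|\bar\sigma\|^2)=o_{\mathbb P}(p^2)$. □

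### A.3. Discretization of the operator

Consider a block mask and let $\delta=d/p$. When the stride is fixed we identify $d/p$ with its limit, which changes normalized quantities by $o(1)$. Write $v\succ t$ if $B_t\subset S_v$. For $t\le v$, put
$$A_{t,v}=S_v\cap(B_1\cup\dots\cup B_{t-1}),\qquad k_{t,v}=|A_{t,v}|/p .$$
For fixed $t$, these sets are nested final segments of $A_{t,t}=S_t$. If $v\succ t$, then $A_{t+1,v}=A_{t,v}\cup B_t$. When $t$ is understood, we write $b_v=b(k_{t,v})$ and $w_v=w(k_{t,v})$.

Given $\rho^*\in[0,1]^N$, define by backward recursion
$$\phi_t=\theta^2\rho_t^*+\sum_{v\succ t}\lambda_vw_v^2,\qquad\lambda_v=\delta\,\alpha(k_{v,v})\,\phi_v, \tag{7}$$
and set
$$\mathfrak n_t=\sum_{v,v'\succ t}\lambda_v\lambda_{v'}(w_v\wedge w_{v'})^2,\qquad\gamma_{t,v}=\frac{\lambda_v}{\delta\,\alpha(k_{t,v})}.$$
All these numbers are nonnegative.

**Lemma A.3.** *Let $\delta\to0$, $m\delta\to\ell$ and $N\delta\to\tau$, and view $\rho^*$ as a step function of mesh $\delta$. Uniformly in $\rho^*$, the numbers $\phi_t$, $\gamma_{t,v}$ and $\lambda_v/\delta$ are $O(\|\rho^*\|_\infty)$, and $\|\phi\|_{L^2}=O(\|\rho^*\|_{L^2})$. Moreover,*
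$$\gamma_{v,v}=\phi_v,\qquad\gamma_{t+1,v}-\gamma_{t,v}=\lambda_v(w_v^2-\theta^2)+O(\delta^2)\quad(v\succ t), \tag{8}$$
$$\delta\sum_t\mathfrak n_t=\theta^2\langle\rho^*,\mathcal M_\theta\rho^*\rangle+o(1). \tag{9}$$

*Proof.* The bounds follow from Gronwall's lemma, and (8) follows from (1). Equation (7) reads $\phi=\theta^2\rho^*+\mathcal V_\delta^*\phi$ for a strictly triangular step kernel $\mathcal V_\delta$. Similarly, $\delta\sum_t\mathfrak n_t=\langle\phi,\mathcal N_\delta\phi\rangle$, where $\mathcal N_\delta$ has a Riemann sum in place of $\Omega$. These kernels are uniformly bounded and converge almost everywhere to $\mathcal V$ and $\mathcal N$, hence in operator norm. The terms of the Volterra series decay factorially, uniformly in $\delta$, so the inverses converge too. □

## B. Proofs of Propositions 3.1 and 4.1

**Continuity and monotonicity.** Continuity follows from the argument of Lemma A.3. All kernels are nonnegative, so $\|\mathcal M_\theta\|$ is nondecreasing in $\tau$. The function $(1+\theta)^2\alpha(k)$ increases with $\theta$, hence so do the kernels $\mathcal V$ and $(1+\theta)^2\mathcal N$. The remaining factor $\theta^2/(1+\theta)^2$ is strictly increasing and vanishes at $0$. Proposition 3.1 thus reduces to showing that $\|\mathcal M_\theta\|=1$ for $\tau=\ell$ and $\theta=\ell^{-1/2}$.

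**A family of test functions.** Away from the ends of $[0,\tau]$, the kernels $\mathcal V$ and $\mathcal N$ are convolution kernels, with total masses
$$g=\alpha(\ell)\Omega(\ell)=1-\alpha(\ell)(1-\ell\theta^2),\qquad\nu=2\alpha(\ell)^2\int_0^\ell\Omega=\alpha(\ell)^2(1+\theta)^2\omega^2,$$
where $\omega=\sqrt{-2\ell-2\log(1-\ell)}$. Equation (4) says that $\theta\sqrt\nu=1-g$.

For a constant $a\ge0$, define on $[0,\ell]$
$$R(t)=\alpha(t)\int_0^t\big[w(x)^2(1+a(\ell-x))+a\Omega(x)\big]dx,\qquad\Phi=\frac{a+R'}{\alpha}.$$
Then $R>0$ on $(0,\ell]$ and $R(\ell)=g+\nu a/\alpha(\ell)$. Suppose that $R(\ell)=1$. Integrating $\alpha\Phi$, and differentiating $R/\alpha$ with (1), we get
$$R(t)+\int_t^\ell\alpha\Phi=1+a(\ell-t),\qquad\Phi(t)=\theta^2R(t)+w(t)^2\int_t^\ell\alpha\Phi+a\Omega(t)+\frac a{\alpha(t)}. \tag{10}$$
With $k(t,v)=|I_v\cap[0,t]|$, the definitions of the kernels give
$$(\mathcal VR+\mathcal N\Phi)(v)=\alpha(|I_v|)\int_{I_v}\Big[w(k(t,v))^2R(t)+\int_{\{v':\,t\in I_{v'}\}}\alpha(|I_{v'}|)\Phi(v')\,w\big(k(t,v)\wedge k(t,v')\big)^2dv'\Big]dt. \tag{11}$$
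For $v'\le\ell$ we have $k(t,v')=t\ge k(t,v)$. So the values of $R$ and $\Phi$ on $[0,\ell]$ enter (11) only through $R(t)+\int_t^\ell\alpha\Phi$.

**The case $\tau=\ell$.** Take $\theta=\ell^{-1/2}$ and $a=0$. Then $R(\ell)=g=1$. Equations (10) and (11) give $\Phi=\theta^2R+\mathcal V^*\Phi$ and $R=\mathcal VR+\mathcal N\Phi$. Thus $\mathcal M_\theta R=R$, and $\|\mathcal M_\theta\|=1$ by Schur's test. This proves Proposition 3.1.

**Long streams.** Take $\theta=\theta_\infty$, $\phi_0=\theta^2/(1-g)$ and $a=\alpha(\ell)\phi_0$. Then $R(\ell)=g+\nu\phi_0=1$. Extend $R$ by $1$ and $\Phi$ by $\phi_0$ to the half-line.

On the half-line, (10) gives
$$\Phi=\theta^2R+\mathcal V^*\Phi+(a/\alpha)\mathbf 1_{[0,\ell]}.$$
On $[0,\ell]$ this is a Volterra equation with a nonnegative source, so $\Phi\ge0$. For $v\le\ell$, (11) equals $R(v)$ by the definition of $R$. For $v\ge\ell$, the first identity in (10) shows that (11) has the same value as for the constant functions $1$ and $\phi_0$ on the whole line. That value is $g+\nu\phi_0=1$.

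Restricting to $[0,\tau]$ only removes nonnegative terms. Hence $\mathcal M_\theta R\le R$, and Schur's test gives $\theta^*\ge\theta_\infty$.

Conversely, let $\theta>\theta_\infty$, so that $\theta\sqrt\nu>1-g$. Truncating the Volterra series at order $r$ gives
$$\liminf_{\tau\to\infty}\frac{\langle1,\mathcal M_\theta1\rangle}\tau\ge\theta^2\nu\,(1+g+\dots+g^r)^2,$$
which exceeds $1$ for large $r$. Thus $\theta^*\to\theta_\infty$.

**Comparison with (3).** Put $s_l=\psi_l/\psi_0\in[-1,1]$. The square of the circulant mask has trace $n\psi_0$. Its cube has trace at least $n(3L^2-3L+1)\ge\frac34n\psi_0^2$. Hence $\sum s_l^2=n/\psi_0$ and $\sum s_l^3\ge\frac34\sum s_l^2$. By Jensen's inequality with weights $s_l^2$, the left side of (3) is at least $\frac p{2L-1}(\theta+\frac14)^{-2}$.

Finally, $\omega^2/\ell^2\ge1+\frac23\ell>\big(\frac{8+\ell}{8-\ell}\big)^2$, so $\frac{\omega-\ell}{\omega+\ell}>\frac\ell8$. At $\theta=\theta_\infty$, equation (4) gives $(\omega+\ell)\theta(1+\theta)>1$. Therefore
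$$1-2\ell\big(\theta+\tfrac14\big)^2=(\omega-\ell)\theta(1+\theta)-\tfrac\ell8>0.\qquad\square$$

## C. Proof of Theorem 3.2, part 1

Let $0<\theta<\theta^*$; the case $\theta=0$ is trivial. Fix a small $\delta$ and take $d=\lfloor\delta p\rfloor$, $m=\lceil\ell/\delta\rceil+2$ and $N=\lceil\tau/\delta\rceil+1$. Extend the stream to $Nd$ samples. Then $K_L$ is a function of $\mathcal G$. We show that two posterior samples of the labels are nearly orthogonal.

### C.1. An entropy inequality for one sample

Let $\kappa$ be a vector with nonnegative entries. Let $\Lambda\succeq0$ be a matrix such that $\Lambda\kappa$ has nonnegative entries. Let $\mathsf C=\operatorname{diag}(c_k)$ with $-\epsilon\le c_k<1$, for a small $\epsilon>0$.

Let $\pi$ be the law of $(j,j',g,g')$ in which $j,j'$ are independent uniform signs and $g,g'$ are jointly Gaussian standard vectors, independent of the signs, with $\mathbb Egg'^\top=\mathsf C$. Define
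$$z=g+j'\mathsf C\kappa,\qquad z'=g'+j\,\mathsf C\kappa,\qquad Y=(j,z),\qquad\zeta=j\kappa+z,$$
and define $Y',\zeta'$ likewise from $j',z'$.

**Lemma C.1.** *Let $\nu$ be a law for $(j,j',g,g')$ under which $\mathbb EYY^\top$ and $\mathbb EY'Y'^\top$ are within $\epsilon$ of $I$, and $\mathbb EYY'^\top$ is within $\epsilon$ of a symmetric positive semidefinite matrix. With $q=\mathbb E_\nu jj'$,*
$$\mathrm{KL}(\nu\|\pi)\ge\frac{q^2}2+\mathbb E_\nu\zeta^\top\Lambda\zeta'-q\,\kappa^\top\Lambda\kappa-2\kappa^\top\Lambda\mathsf C\kappa-\operatorname{tr}\Lambda\mathsf C-\|\Lambda\kappa\|^2-\frac12\|\Lambda\|_F^2-O(\epsilon).$$
*The implied constant depends only on the dimension and on bounds for $\|\kappa\|$ and $\|\Lambda\|$.*

*Proof.* Assume that the divergence is finite. Write $\mathbb EYY'^\top=\begin{pmatrix}q&a^\top\\a&\Gamma\end{pmatrix}+O(\epsilon)$, where $\Gamma\succeq0$ and $q\ge-\epsilon$.

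Put $j_\pm=(j\pm j')/\sqrt2$ and $z_\pm=(z\pm z')/\sqrt2$. Under $\pi$, given the signs, the vectors $z_\pm$ are independent with laws $\mathcal N(\pm j_\pm\mathsf C\kappa,I\pm\mathsf C)$. Under $\nu$, we have $\mathbb Ej_\pm^2=1\pm q$ and $a_\pm:=\pm\mathbb Ej_\pm z_\pm=a+O(\epsilon)$. The residual of the linear regression of $z_\pm$ on $j_\pm$ has second moment
$$\Sigma_\pm=I\pm\Gamma-\frac{a_\pm a_\pm^\top}{1\pm q}+O(\epsilon),$$
with the convention $0/0=0$. Apply Pinsker's inequality to $jj'$ and the Gaussian maximum entropy bound to these residuals. This gives
$$\mathrm{KL}(\nu\|\pi)\ge\frac{q^2}2+\sum_{\pm,k}\frac{\big(a_{\pm,k}-(1\pm q)c_k\kappa_k\big)^2}{2(1\pm q)(1\pm c_k)}+\sum_\pm\mathrm{KL}\big(\mathcal N(0,\Sigma_\pm)\,\|\,\mathcal N(0,I\pm\mathsf C)\big). \tag{12}$$

*The first sum.* Let $l=\Lambda\kappa$. Use $x^2/(2y)\ge sx-s^2y/2$ with $s=l_k(1\mp c_k)$. Up to $O(\epsilon)$, the two terms of index $k$ add up to at least
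$$2l_ka_k-2l_kc_k\kappa_k(1-c_kq)-l_k^2(1-c_k^2)(1-c_kq).$$
Since $l_k,\kappa_k\ge0$ and $c_k,q\ge-\epsilon$, the first sum is at least $2l^\top(a-\mathsf C\kappa)-\|l\|^2-O(\epsilon)$.

*The second sum.* Write $\Sigma_\pm=I-E\pm\Gamma'$. These matrices are bounded, and $E\succeq-O(\epsilon)$. Since $q\ge-\epsilon$, also $\Gamma'\succeq\Gamma-O(\epsilon)$. For $s\in[0,1]$ put
$$\mathsf C_s=(1-s)\mathsf C+s\Gamma',\qquad\Sigma_{\pm,s}=I-sE\pm\mathsf C_s,\qquad D_\pm=\partial_s\Sigma_{\pm,s}.$$
Then $\Sigma_{\pm,s}\succ0$, and $-O(\epsilon)\preceq\mathsf C_s\preceq I+O(\epsilon)$. By Taylor's formula for $-\log\det$, the second sum in (12) equals
$$\int_0^1(1-s)\,\frac12\sum_\pm\operatorname{tr}\big[(\Sigma_{\pm,s}^{-1}D_\pm)^2\big]\,ds.$$
For symmetric $\Theta$, we have $\operatorname{tr}[(\Sigma^{-1}D)^2]\ge2\operatorname{tr}\Theta D-\operatorname{tr}[(\Theta\Sigma)^2]$. Apply this with
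$$\Theta_\pm=\pm\Lambda-M,\qquad M=\Lambda^{1/2}\mathsf C_s\Lambda^{1/2}\succeq-O(\epsilon).$$
The linear terms give
$$\sum_\pm\operatorname{tr}\Theta_\pm D_\pm=2\operatorname{tr}\Lambda(\Gamma'-\mathsf C)+2\operatorname{tr}ME\ge2\operatorname{tr}\Lambda(\Gamma-\mathsf C)-O(\epsilon).$$
The map $\Sigma\mapsto\operatorname{tr}[(\Theta\Sigma)^2]$ is increasing on positive semidefinite matrices. So, up to $O(\epsilon)$, the quadratic terms are at most
$$\frac12\sum_\pm\operatorname{tr}\big[(\Theta_\pm(I\pm\mathsf C_s))^2\big]=\|\Lambda\|_F^2+\operatorname{tr}[(M\mathsf C_s)^2]+\operatorname{tr}[(\Lambda\mathsf C_s)^2]+\operatorname{tr}M^2-4\operatorname{tr}\Lambda\mathsf C_sM.$$
Here $\operatorname{tr}[(\Lambda\mathsf C_s)^2]=\operatorname{tr}M^2$ and $\operatorname{tr}[(M\mathsf C_s)^2]\le\operatorname{tr}M^2+O(\epsilon)$. In an eigenbasis of $\Lambda$, with eigenvalues $\Lambda_i$, the AM–GM inequality gives
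$$\operatorname{tr}\Lambda\mathsf C_sM=\sum_{i,k}\Lambda_i^{3/2}\Lambda_k^{1/2}(\mathsf C_s)_{ik}^2\ge\sum_{i,k}\Lambda_i\Lambda_k(\mathsf C_s)_{ik}^2=\operatorname{tr}M^2.$$
Thus the quadratic terms are at most $\|\Lambda\|_F^2+O(\epsilon)$. The second sum is therefore at least $\operatorname{tr}\Lambda(\Gamma-\mathsf C)-\frac12\|\Lambda\|_F^2-O(\epsilon)$.

To conclude, use $\mathbb E\zeta^\top\Lambda\zeta'=q\,\kappa^\top\Lambda\kappa+2l^\top a+\operatorname{tr}\Lambda\Gamma+O(\epsilon)$. □

### C.2. Two replicas

Define a law $\mathsf Q$ as follows. The matrix $X$ is standard Gaussian, and $j,j'$ are independent uniform sign vectors. The vector $u_1$ is uniform on the unit sphere. For $t\ge2$, the unit vector $u_t$ has the same projection $\Pi_{S_t}$ as $u_{t-1}$, and its orthogonal component has a fresh uniform direction. Put $h_{B_t}=X_{B_t}^\top u_t$. By induction, $X_{C_t}^\top u_t=h_{C_t}$. Construct $u_t'$ and $h'$ in the same way, independently given $X$. Let $\sigma=(j,h)$ and $\sigma'=(j',h')$.

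We record three properties of $\mathsf Q$.

- The pair $(\mathcal G,h)$ has the law of $(\mathcal G,X^\top u)$ for a fixed unit vector $u$. Indeed, in both constructions block $t$ adds the inner products of fresh Gaussian vectors with each other and with a family whose Gram matrix is given by $G_{S_t}$ and $h_{S_t}$.
- Given $X$ and $u_1,\dots,u_{t-1}$, the law of $h_{B_t}$ depends only on $G_{C_t}$ and $h_{S_t}$. Hence $\sigma$ and $\sigma'$ are i.i.d. given $\mathcal G$.
- Given $(X,\sigma,\sigma')$, the directions of $\Pi_{C_t}^\perp u_t$ and $\Pi_{C_t}^\perp u_t'$ are independent and uniform, because later steps do not use them. So $\omega_t=\langle\Pi^\perp_{C_t}u_t,u_t'\rangle$ has conditional second moment at most $1/(p-md)$.

Let $\mathcal L=\exp(\sqrt\theta\,j^\top h-Nd\theta/2)$, define $\mathcal L'$ likewise, and put $Z=\mathbb E_{\mathsf Q}[\mathcal L\mid\mathcal G]$. We use three more laws.

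1. Let $\mathsf P=Z^{-1}\mathcal L\mathcal L'\,\mathsf Q$. Under $\mathsf P$, the pair $(\mathcal G,\sigma)$ follows the mixture model and $\sigma'$ is a posterior sample given $\mathcal G$.

2. Under $\mathsf R$, the pair $(\mathcal G,\sigma)$ follows the mixture model and $\sigma'$ is a posterior sample given $\mathcal G$ and a weak observation $\xi$ of $\sigma$. The other variables are drawn from $\mathsf Q(\cdot\mid\mathcal G,\sigma,\sigma')$. By Lemma A.2,
$$\mathrm{KL}(\mathsf R\|\mathsf P)=I(\sigma;\sigma'\mid\mathcal G)\le I(\sigma;\xi\mid\mathcal G)=O(\sqrt p). \tag{13}$$

3. The law $\hat{\mathsf P}$ is built block by block like $\mathsf Q$, except that $x_i=\sqrt\theta(j_iu_t+j_i'u_t')+z_i$ for $i\in B_t$. With $\rho_t=\langle u_t,u_t'\rangle$ and $q_t=\frac1d\sum_{i\in B_t}j_ij_i'$, the Gaussian density gives
$$\mathcal L\mathcal L'\,\mathsf Q=\exp\Big(\theta d\sum_tq_t\rho_t\Big)\,\hat{\mathsf P}. \tag{14}$$

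### C.3. A typical event

Fix $t$. Let $J$ be the number of blocks in $S_t$, and let $D_k$ be the union of its last $k$ blocks. Put
$$\Pi^k=\Pi_{D_{k+1}}-\Pi_{D_k},\quad\beta_k=b(k\delta)-b((k+1)\delta)\quad(0\le k<J),\qquad\Pi^J=\Pi_{S_t}^\perp,\quad\beta_J=b(J\delta).$$
Let $\kappa_k=\sqrt{\theta\beta_k}$, and let $c_k$ be the cosine of the angle between $\Pi^ku_t$ and $\Pi^ku_t'$. Almost surely $|c_k|<1$. For $i\in B_t$, set
$$\zeta_{i,k}=\langle x_i,\Pi^ku_t\rangle/\sqrt{\beta_k},\qquad Y_i=(j_i,\ \zeta_i-j_i\kappa),$$
and define $\zeta_i',Y_i'$ likewise.

Let $E_\epsilon$ be the event that the following hold for all $t$ and all $k\le J$.

- **(a)** $\big\|X_{B_t}^\top\Pi_{D_k}^\perp X_{B_t}/(p-kd)-I\big\|\le K\sqrt\delta$, for a large constant $K$ independent of $\delta$.
- **(b)** $\|\Pi^ku_t\|^2$ and $\|\Pi^ku'_t\|^2$ are within $\epsilon$ of $\beta_k$. The averages over $B_t$ of $Y_iY_i^\top$ and $Y_i'Y_i'^\top$ are within $\epsilon$ of $I$.
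- **(c)** $|\omega_t|\le\epsilon$ and $c_k\ge-\epsilon$. The average over $B_t$ of $Y_iY_i'^\top$ is within $\epsilon$ of a symmetric positive semidefinite matrix.

We claim that $\mathsf R(E_\epsilon)\to1$. For $A\subset C_t$,
$$\langle\Pi_Au_t,u_t'\rangle=h^\top G_A^{-1}h',\qquad X_{B_t}^\top\Pi_Au_t=G_{B_t,A}G_A^{-1}h_A. \tag{15}$$
The analogous formula holds for $\|\Pi_Au_t\|^2$. So each condition in (a) and (b) concerns only $(\mathcal G,\sigma)$ or only $(\mathcal G,\sigma')$, and can be checked in the mixture model. There, $\Pi_{D_k}^\perp X_{B_t}$ is a Gaussian $(p-kd)\times d$ matrix plus a matrix of norm at most $\sqrt{\theta d}$, which gives (a). Condition (b) follows from (5) and the law of large numbers.

For (c), we already know that $\omega_t\to0$ in probability. By (15), $\langle\Pi^ku_t,u_t'\rangle$ is a positive semidefinite bilinear form in $(h,h')$, plus $\omega_t$ when $k=J$. The array $(Y_i)$ is a $\mathcal G$-measurable linear image of $\sigma$, with operator norm $O_{\mathbb P}(1)$. Lemma A.2 lets us replace both $\sigma$ and $\sigma'$ by $\bar\sigma$ in these bilinear forms. This proves the claim.

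### C.4. The second moment on the typical event

Fix $\rho^*,q^*\in[0,1]^N$, and define $\phi,\lambda,\gamma,\mathfrak n$ from $\rho^*$ as in Section A.3. Let $E'$ be the part of $E_\epsilon$ on which $|\rho_t-\rho_t^*|\le2\epsilon$ and $|q_t-q_t^*|\le2\epsilon$ for all $t$. We may assume that $\hat{\mathsf P}(E')>0$.

Constants in $O(\epsilon)$ may depend on $\delta$. We take $\epsilon$ so small that these terms are absorbed in $O(\sqrt\delta)$. All other constants are independent of $\delta,\rho^*,q^*$.

Let $\mathcal F_t$ be generated by the variables of the blocks before $t$, together with $u_t,u_t'$. For $i\in B_t$, put $g_{i,k}=\langle z_i,\Pi^ku_t\rangle/\|\Pi^ku_t\|$, and define $g_i'$ likewise. Under $\hat{\mathsf P}$, given $\mathcal F_t$, the quadruples $(j_i,j_i',g_i,g_i')$ are i.i.d. with the law $\pi$ of Section C.1.

Let $\nu=\hat{\mathsf P}(\cdot\mid E')$. Let $\nu_t$ be the average over $i\in B_t$ of the conditional laws of these quadruples under $\nu$, given $\mathcal F_t$. The chain rule, superadditivity for product reference measures and convexity give
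$$-\log\hat{\mathsf P}(E')=\mathrm{KL}(\nu\|\hat{\mathsf P})\ge d\sum_t\mathbb E_\nu\mathrm{KL}(\nu_t\|\pi). \tag{16}$$
On $E_\epsilon$ we have $\zeta_i=j_i\kappa+j_i'\mathsf C\kappa+g_i+O(\epsilon(1+\|g_i\|))$, and symmetrically for $\zeta'_i$. The moment conditions in (b) and (c) are convex, so they survive conditional expectation. Thus Lemma C.1 applies to $\nu_t$, with $O(\epsilon)$ in place of $\epsilon$.

For $v\succ t$, write $A_{t,v}=D_{k(v)}$ and put
$$e_v=\big(\sqrt{\beta_k}\,\mathbf 1_{k\ge k(v)}\big)_k,\qquad r_{t,v}=h^\top G_{A_{t,v}}^{-1}h',\qquad\Lambda=\sum_{v\succ t}\frac{\lambda_v}{b_v^2}\,e_ve_v^\top,\qquad\Psi_t=\sum_{v\succ t}\lambda_v.$$
The same formula defines $r_{t,t}$. Then
$$e_v^\top\zeta_i=\langle x_i,\Pi^\perp_{A_{t,v}}u_t\rangle,\qquad e_v^\top e_{v'}=b_v\wedge b_{v'},\qquad e_v^\top\kappa=\sqrt\theta\,b_v,\qquad e_v^\top\mathsf Ce_v=\rho_t-r_{t,v}+O(\epsilon).$$
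Using (1), we obtain
$$\kappa^\top\Lambda\kappa=\theta\Psi_t,\qquad\tfrac12\theta^2\Psi_t^2+\|\Lambda\kappa\|^2+\tfrac12\|\Lambda\|_F^2=\tfrac12\mathfrak n_t,$$
$$2\kappa^\top\Lambda\mathsf C\kappa+\operatorname{tr}\Lambda\mathsf C=\sum_{v\succ t}\lambda_v(w_v^2-\theta^2)(\rho_t^*-r_{t,v})+O(\epsilon).$$

For disjoint $A$ and $B$,
$$\Pi_{A\cup B}-\Pi_A=\Pi_A^\perp X_B(X_B^\top\Pi_A^\perp X_B)^{-1}X_B^\top\Pi_A^\perp.$$
By (b), the averages over $B_t$ of $(e_v^\top\zeta_i)^2$ and $(e_v^\top\zeta'_i)^2$ are at most $1+\theta+O(\epsilon)$. So (a) gives
$$r_{t+1,v}-r_{t,v}=\frac\delta{1-k_{t,v}}\cdot\frac1d\sum_{i\in B_t}(e_v^\top\zeta_i)(e_v^\top\zeta_i')+O(\delta^{3/2})=O(\delta).$$
The same argument with $A=S_t$, together with $|\omega_t|\le\epsilon$, gives $r_{t,t}=\rho_t^*+O(\delta)+O(\epsilon)$. Lemma C.1 now yields $\mathbb E_\nu\mathrm{KL}(\nu_t\|\pi)\ge\mathbb E_\nu\Xi_t-O(\sqrt\delta)$, where
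$$\Xi_t=\frac12(q_t^*-\theta\Psi_t)^2-\frac12\mathfrak n_t+\sum_{v\succ t}\Big[\gamma_{t,v}(r_{t+1,v}-r_{t,v})+\lambda_v(w_v^2-\theta^2)(r_{t,v}-\rho_t^*)\Big].$$

By (8), the terms of the bracket that contain $r$ add up to $\gamma_{t+1,v}r_{t+1,v}-\gamma_{t,v}r_{t,v}+O(\delta^2)$. For fixed $v$, these differences telescope over $t$ to $\phi_vr_{v,v}$. By (7),
$$\sum_{v\succ t}\lambda_v(w_v^2-\theta^2)=\phi_t-\theta^2\rho_t^*-\theta^2\Psi_t.$$
Combining this with (14) and (16), and completing the square, we find
$$-\frac1p\log\mathbb E_{\mathsf Q}[\mathcal L\mathcal L'\mathbf 1_{E'}]\ge\frac\delta2\sum_t\Big[(q_t^*-\theta\Psi_t-\theta\rho_t^*)^2+\theta^2\rho_t^{*2}-\mathfrak n_t\Big]-O(\sqrt\delta).$$
Now use (9), the inequality $\|\mathcal M_\theta\|<1$, and the bound $\|\Psi\|_{L^2}=O(\|\rho^*\|_{L^2})$. The right side is at least
$$c_0\|q^*\|_{L^2}^2-o_\delta(1), \tag{17}$$
where $c_0>0$ is independent of $\delta$ and $o_\delta(1)\to0$ as $\delta\to0$.

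### C.5. Conclusion

Fix $\eta>0$, and let $E''=E_\epsilon\cap\{\|q\|_{L^2}\ge\eta\}$. On $E_\epsilon$, all the $\rho_t$ and $q_t$ lie in $[-\epsilon,1]$. So $E''$ is covered by a number of events $E'$ that does not depend on $p$. For small $\delta$, (17) gives some $c_1>0$ with $\mathbb E_{\mathsf Q}[\mathcal L\mathcal L'\mathbf 1_{E''}]\le e^{-2c_1p}$ for large $p$.

Since $Z$ is the likelihood ratio of $\mathcal G$, we have $\mathsf P(Z\le e^{-c_1p})\le e^{-c_1p}$. Hence $\mathsf P(E'')\le2e^{-c_1p}$. By (13),
$$\mathsf R(E'')\le\frac{\mathrm{KL}(\mathsf R\|\mathsf P)+\log2}{-\log\mathsf P(E'')}\to0.$$
Thus $\mathsf R(\|q\|_{L^2}\ge\eta)\to0$, and $\limsup p^{-2}\,\mathbb E_{\mathsf R}(j^\top j')^2\le N\delta\,\eta^2$. Pad the estimator $\hat\jmath$ with zeros. Then
$$\mathbb E(\hat\jmath^\top j)^2\le n\,\mathbb E\big\|\mathbb E[jj^\top\mid\mathcal G,\xi]\big\|_F\le n\,\big(\mathbb E_{\mathsf R}(j^\top j')^2\big)^{1/2}.$$
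Since $\eta$ is arbitrary, part 1 follows. □

## D. Proofs of Theorem 3.3 and of Theorem 3.2, part 2

In Sections D.1–D.3, the labels are Gaussian and the signal power equals the tuning parameter $\vartheta$. We show that the posterior mean of $h$ is macroscopic and is nearly annihilated by $H$. Section D.4 raises the signal power and returns to signs.

### D.1. The divergence from pure noise is extensive

**Lemma D.1.** *With Gaussian labels and signal power $\theta>\theta^*(\ell,\tau)$, the divergence of the law of $K_L$ from its law without signal is at least $c_0p$ for large $p$.*

*Proof.* Use Section A.3 with $d=1$, $m=L$, $N=n$ and $\delta=1/p$. The kernel of $\mathcal M_\theta$ is symmetric and nonnegative. So there is a continuous function $\varrho$, with values in $[0,1]$, such that $\langle\varrho,\mathcal M_\theta\varrho\rangle>\|\varrho\|^2$. Take $\rho_t^*=\eta\varrho(t/p)$ for a small $\eta>0$. All $o(1)$ terms below are uniform in $t$.

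For $1\le t\le n+1$ and $\gamma=(\gamma_v)_{t\le v\le n}$, let the observation $\mathcal E_t(\gamma)$ consist of:

- the entries of $K_L$ among the first $t-1$ samples;
- a weak observation of $(h_1,\dots,h_{t-1})$;
- for each $v\ge t$, a Gaussian channel of strength $\gamma_v$ applied to $U_v=G_A^{-1/2}h_A$, where $A=A_{t,v}$.

The vector $U_v$ lists the coordinates of $\Pi_Au$ in the orthonormal basis $X_AG_A^{-1/2}$, so $\|U_v\|\le1$. Let $F_t(\gamma)$ be the divergence of $\mathcal E_t(\gamma)$ from the law with no signal and with pure noise in all channels. Then $F_1=0$, and $F_{n+1}$ exceeds the divergence in the statement by $O(\sqrt p)$.

Put $\gamma^t=(\gamma_{t,v})_{v\ge t}$. Let $\tilde\gamma$ have entries $\tilde\gamma_t=0$ and $\tilde\gamma_v=\gamma_{t+1,v}$ for $v>t$. Define
$$r_v=\big\|\mathbb E[U_v\mid\mathcal E_t(\tilde\gamma)]\big\|^2,\qquad\rho=r_t,$$
so that $0\le r_v\le\rho\le1$.

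*Changing the channels.* By (6) and Lemma A.2, every second derivative of $F_t$ is at most
$$\mathbb E\big[1\wedge\|G_{S_t}^{-1}\|^2\,\|\operatorname{Cov}(h_1,\dots,h_{t-1}\mid\mathcal E_t(\gamma))\|_F^2\big]=o(1),$$
uniformly in $\gamma$. Also $\|\tilde\gamma-\gamma^t\|_1=O(1)$. Taylor's formula at $\tilde\gamma$ and (8) give
$$F_t(\tilde\gamma)-F_t(\gamma^t)=\frac12\,\mathbb E\Big[-\phi_t\rho+\sum_{v\succ t}\lambda_v(w_v^2-\theta^2)r_v\Big]+o(1). \tag{18}$$

*Adding a sample.* Write $S=S_t$ and $O=X_SG_S^{-1/2}$. Up to orthogonal changes of basis computable from $K_L$, the observation $\mathcal E_{t+1}(\gamma^{t+1})$ contains $\mathcal E_t(\tilde\gamma)$, the vector $O^\top x_t$, and the scalars
$$o_v=\sqrt{\tilde\gamma_v}\,\frac{\langle x_t,\Pi_A^\perp u\rangle}{\|\Pi_A^\perp x_t\|}+\mathcal N(0,1),\qquad A=A_{t,v},\quad v\succ t.$$
Under the reference law, $(O^\top x_t,o)$ is standard Gaussian and independent of $\mathcal E_t(\tilde\gamma)$. Let $I+D$ be its true second moment matrix given $\mathcal E_t(\tilde\gamma)$. The chain rule and the maximum entropy bound give
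$$F_{t+1}(\gamma^{t+1})-F_t(\tilde\gamma)\ge\tfrac12\,\mathbb E\big[\operatorname{tr}D-\log\det(I+D)\big]\ge\mathbb E\,\varphi(\|D\|_F),\qquad\varphi(x)=\frac{x^2}{4(1+x)}.$$
The function $\varphi$ is increasing and Lipschitz.

To compute $D$, first condition also on $x_1,\dots,x_{t-1}$, and replace $\|\Pi_A^\perp x_t\|^2$ by $p-|A|$. This changes the vector $o$ by $O(p^{-1/2})$ in $L^2$. We then use $\mathbb Ex_tx_t^\top=I+\theta uu^\top$, estimate (5), and $\tilde\gamma_v/(p-|A|)=(1+O(1/p))\lambda_v/b_v^2$. The blocks of the second moment matrix, minus $I$, become
$$\theta\,U_tU_t^\top,\qquad\frac{\sqrt{\lambda_v}}{b_v}\,\big(\theta b_vI+I-P_v\big)U_t,\qquad\sqrt{\lambda_v\lambda_{v'}}\,(w_v\wedge w_{v'}).$$
Here $P_v=O^\top\Pi_{A_{t,v}}O$ is a projection determined by $G_S$.

The total error is $o(1)$ in expected Frobenius norm. For the use of (5), this follows from $\sum_{v\succ t}\lambda_v=O(1)$. For the change in $o$, it follows from the bound $\|\mathbb E\,ey^\top\|_F\le\|\mathbb E\,yy^\top\|^{1/2}(\mathbb E\|e\|^2)^{1/2}$, valid for any random vectors $e,y$.

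Now average given $\mathcal E_t(\tilde\gamma)$. The first block has Frobenius norm at least $\theta\rho$. The $v$-th column of the second has squared norm $\lambda_v[\theta^2r_v+w_v^2(\rho-r_v)]$. Therefore
$$F_{t+1}(\gamma^{t+1})-F_t(\tilde\gamma)\ge\mathbb E\,\varphi(\sqrt\Upsilon)-o(1),\qquad\Upsilon=\theta^2\rho^2+2\sum_{v\succ t}\lambda_v\big[w_v^2\rho-(w_v^2-\theta^2)r_v\big]+\mathfrak n_t. \tag{19}$$

*Linearization.* By (7),
$$\Upsilon_0:=\Upsilon-\theta^2(\rho-\rho_t^*)^2=2\phi_t\rho-2\sum_{v\succ t}\lambda_v(w_v^2-\theta^2)r_v+\mathfrak n_t-\theta^2\rho_t^{*2}.$$
We claim that $\varphi(\sqrt\Upsilon)\ge\Upsilon_0/4-O(\eta^3)$. We have $\varphi(\sqrt\Upsilon)\ge\varphi(\theta\rho)\ge c_0\rho^2$ and $\Upsilon_0\le K\eta(\rho+\eta)$. This proves the claim when $\rho/\eta$ exceeds a large constant. Otherwise $\Upsilon=O(\eta^2)$, so $\varphi(\sqrt\Upsilon)\ge\Upsilon/4-O(\eta^3)$, and $\Upsilon\ge\Upsilon_0$.

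When we add (18) and (19), the terms in $\rho$ and $r_v$ cancel:
$$F_{t+1}(\gamma^{t+1})-F_t(\gamma^t)\ge\tfrac14(\mathfrak n_t-\theta^2\rho_t^{*2})-O(\eta^3)-o(1).$$
Summing over $t$ and using (9),
$$\liminf\frac{F_{n+1}}p\ge\frac{\theta^2\eta^2}4\big(\langle\varrho,\mathcal M_\theta\varrho\rangle-\|\varrho\|^2\big)-O(\eta^3).$$
This is positive for small $\eta$. □

### D.2. The posterior mean is macroscopic

Return to the block mask of Section 3.2. It contains a band with parameters $((m-1)\delta,N\delta)$. By Proposition 3.1, for all small $\delta$ the threshold of this band is below $\vartheta$. Fix such a $\delta$. Let $\xi$ be a weak observation of $h$, and let $\bar h=\mathbb E[h\mid\mathcal G,\xi]$.

**Lemma D.2.** *There is $\eta>0$ such that $\mathbb P(\|\bar h\|^2\ge\eta p)\ge\eta$ for large $p$.*

*Proof.* Otherwise $\|\bar h\|^2=o_{\mathbb P}(p)$ along a subsequence. By Lemma A.2, $\|\mathbb E[hh^\top\mid\mathcal G,\xi]\|_F=o_{\mathbb P}(p)$ along it.

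Use the notation of Lemma D.1 for the smaller band, and let $\mathcal F_t$ be its entries among the first $t-1$ samples. Since $\mathcal F_t$ is a function of $\mathcal G$ and $\|U_t\|\le1$, Jensen's inequality gives
$$\mathbb E\big\|\mathbb E[U_tU_t^\top\mid\mathcal F_t]\big\|_F^2\le\mathbb E\big[1\wedge\|G_{S_t}^{-1}\|^2\,\|\mathbb E[hh^\top\mid\mathcal G,\xi]\|_F^2\big]=o(1),$$
uniformly in $t$.

Given $\mathcal F_t$, the new entries are equivalent to the norm and the first $|S_t|$ coordinates of $\sqrt\vartheta\,j_t\hat u+z\in\mathbb R^p$. Here $z$ is standard Gaussian and $\hat u$ is a unit vector. The first $|S_t|$ coordinates of $\hat u$ follow the posterior of $U_t$, and its remaining part is isotropic.

We bound the divergence of this mixture from $\mathcal N(0,I_p)$ by convexity. The event $|j_t|>M$ contributes at most $\frac\vartheta2\mathbb E[j_t^2\mathbf 1_{|j_t|>M}]$. On its complement we use the $\chi^2$ divergence. With independent copies $j_t',\hat u'$, it equals
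$$\mathbb E\cosh(\vartheta j_tj_t'\,\hat u^\top\hat u')-1\le K(M)\,\mathbb E(\hat u^\top\hat u')^2\le K(M)\Big(\big\|\mathbb E[U_tU_t^\top\mid\mathcal F_t]\big\|_F^2+\frac1{p-|S_t|}\Big).$$
Sum over $t$, let $p\to\infty$, and then let $M\to\infty$. The divergence of the band is $o(p)$ along the subsequence, which contradicts Lemma D.1. □

### D.3. The matrix $H$ as a Hessian

**Lemma D.3.** *We have $\|H\bar h\|=o_{\mathbb P}(\sqrt p)$. For each $\eta>0$, the number of eigenvalues of $H$ below $-\eta$ is $O_{\mathbb P}(1)$.*

*Proof.* By rotation invariance, the entries of $W$ added by block $t$ depend on the earlier ones only through $W_{S_t}$. So the density of $(W_{C_t})_t$ is the product over $t$ of the Wishart density of $W_{C_t}$ divided by that of $W_{S_t}$. The density of $W_A$ is proportional to $(\det W_A)^{(p-|A|-2)/2}e^{-\operatorname{tr}W_A/2}$.

Substitute $W_A=G_A-x_Ax_A^\top$, and use the prior $h\sim\mathcal N(0,(1+\vartheta)I)$. Write $\xi=(s,\xi_0)$ and $a_A(x)=x^\top G_A^{-1}x$. On the set $\{a_{C_t}<1\ \text{for all }t\}$, the posterior density of $h$ at $x$ is proportional to $e^{-V(x)}$, where
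$$V(x)=-\Delta\Big[\frac{p-|A|-2}2\log(1-a_A(x))\Big]-\frac{\vartheta\|x\|^2}{2(1+\vartheta)}+\frac s2\|x\|^2-\sqrt s\,\xi_0^\top x.$$

Let $\chi_0$ be smooth and compactly supported, with values in $[0,1]$ and equal to $1$ near $0$. With $b$ taken at signal power $\vartheta$, put
$$\chi(x)=\prod_{A\in\mathcal A}\chi_0\big(p^{1/4}(1-a_A(x)-b(|A|/p))\big).$$
For large $p$, this function is compactly supported inside the domain of $V$. Denote posterior averages by $\langle\cdot\rangle$. By (5), $\mathbb E\langle1-\chi\rangle\to0$.

Work on the event that the spectra of all $G_A/p$ lie in a fixed compact subset of $(0,\infty)$. On the support of $\chi$ we have $\|x\|=O(\sqrt p)$, $\|\nabla\chi\|=O(p^{-1/4})$, and
$$\frac{p-|A|-2}{1-a_A}=p+\vartheta|A|+O(p^{3/4}).$$
Hence, on that support,
$$\nabla V=Hx-\sqrt s\,\xi_0+O(p^{1/4}),\qquad\nabla^2V=H+O(p^{-1/4})+T(x),$$
where
$$T(x)=\Delta\Big[\frac{2(p-|A|-2)}{(1-a_A)^2}\,G_A^{-1}xx^\top G_A^{-1}\Big]$$
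has trace norm $O(1)$.

Integration by parts gives $\langle\chi\nabla V\rangle=\langle\nabla\chi\rangle$. Both $\sqrt s\,\xi_0$ and $\langle(1-\chi)x\rangle$ have norm $o_{\mathbb P}(\sqrt p)$. The first claim follows.

A second integration by parts gives
$$\langle\chi^2\nabla^2V\rangle+\langle\nabla\chi\nabla\chi^\top\rangle=\big\langle(\nabla\chi-\chi\nabla V)(\nabla\chi-\chi\nabla V)^\top\big\rangle\succeq0.$$
Thus $H+\langle\chi^2T\rangle\succeq-o_{\mathbb P}(1)I$. The matrix $\langle\chi^2T\rangle$ has trace norm $O(1)$, so it has $O(1/\eta)$ eigenvalues above $\eta/2$. The second claim follows. □

### D.4. The isolated eigenvalue

*No outlier without signal.* The matrices $H(W)$ and $H(G)$ differ by a matrix of rank at most $2N$. By Lemma D.3, $H(W)$ has $O_{\mathbb P}(1)$ eigenvalues below $-\eta$.

Approximate $1/x$ uniformly by polynomials on a compact subset of $(0,\infty)$. With probability tending to $1$, $H(W)$ is then within $\eta$, in operator norm, of a fixed self-adjoint polynomial in $W/p$ and the block projections. A rectangular Gaussian matrix is an off-diagonal corner of a GOE matrix, so Proposition A.1 applies to this polynomial. Its limiting spectral law has no mass below $-2\eta$. Therefore $\lambda_{\min}(H(W))\ge-3\eta-o_{\mathbb P}(1)$. As $\eta$ is arbitrary,
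$$\lambda_{\min}(H(W))\ge-o_{\mathbb P}(1). \tag{20}$$
The same argument applies with $p$ degrees of freedom instead of $p-1$. This proves part 1 of Theorem 3.3.

*Raising the signal power.* Let $\vartheta<\theta\le2\vartheta$ and $\varsigma=(\theta-\vartheta)/(1+\vartheta)$. The matrix $\tilde G=G+\varsigma hh^\top$ follows the model with Gaussian labels and signal power $\theta$. Put $\bar r_A=\bar h^\top G_A^{-1}\bar h$. The Sherman–Morrison formula, (5), and Lemmas A.2 and D.3 give
$$\bar h^\top H(\tilde G)\bar h=\bar h^\top H(G)\bar h-\varsigma\,\Delta\Big[\frac{p+\vartheta|A|}{1+\varsigma a_A(h)}\,(\bar h^\top G_A^{-1}h)^2\Big]=-\varsigma p\,\Delta\big[\varpi(|A|/p)\,\bar r_A^2\big]+o_{\mathbb P}(p),$$
where $\varpi(k)=(1+k\vartheta)^2/(1+k\theta)$.

Because $\vartheta<\theta\le2\vartheta$, the function $\varpi$ is strictly increasing. Also $\bar r_{C_t}\ge\bar r_{S_t}\ge0$, and $\sum_t\bar r_{C_t}\ge c_0\|\bar h\|^2/p$ with probability tending to $1$. Hence
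$$\bar h^\top H(\tilde G)\bar h\le-c_0\|\bar h\|^4/p+o_{\mathbb P}(p).$$
By Lemma D.2, there is $\eta>0$ such that $\lambda_{\min}(H(\tilde G))\le-3\eta$ with probability bounded away from $0$.

Write $\tilde G=\tilde X^\top\tilde X$, where $\tilde X$ has independent Gaussian entries of variance at most $1+\theta$. Consider the set where $\|\tilde X\|\le K\sqrt p$ and $\|p\tilde G_A^{-1}\|\le K$ for all $A\in\mathcal A$. It has probability tending to $1$. On it, $\lambda_{\min}(H(\tilde G))$ is an $O(p^{-1/2})$-Lipschitz function of $\tilde X$, by the resolvent identity. Extend this function to a globally Lipschitz one and apply Gaussian concentration. It follows that $\lambda_{\min}(H(\tilde G))\le-2\eta$ with probability tending to $1$.

*Returning to signs.* From now on, $j$ is any sign vector and $h=\sqrt\theta j+z$, with $z$ standard Gaussian. If $O$ is orthogonal and block diagonal, then
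$$H(OGO^\top)=OH(G)O^\top,\qquad OWO^\top\overset{\text{law}}=W. \tag{21}$$
So the law of the spectrum of $H(W+hh^\top)$ depends on $h$ only through the norms $\|h_{B_t}\|$. For both types of labels, $\|h_{B_t}\|^2/d\to1+\theta$. After block rotations, the two vectors $h$ differ by $o_{\mathbb P}(\sqrt p)$, and the two matrices $H$ differ by $o_{\mathbb P}(1)$ in norm. Thus $\lambda_{\min}(H(G))\le-\eta$ with probability tending to $1$.

### D.5. Alignment and analysis of Algorithm 1

We have $f^\top H(G)f\le-\eta$ with probability tending to $1$, while $f^\top H(W)f\ge-o_{\mathbb P}(1)$ by (20). Moreover,
$$W_A^{-1}=G_A^{-1}+\frac{G_A^{-1}hh^\top G_A^{-1}}{1-h^\top G_A^{-1}h},$$
and the denominator is bounded away from $0$ by (5). So, with probability tending to $1$, the vectors $y^A=p^{3/2}G_A^{-1}f$ satisfy
$$\max_{A\in\mathcal A}|h^\top y^A|\ge c_0p,\qquad\max_{A\in\mathcal A}\|y^A\|\le K\sqrt p. \tag{22}$$

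By (21), the law of $y^A$ given $h$ is invariant under block rotations that fix $h$. On each block we can therefore write
$$y^A_{B_t}=a_{A,t}\,h_{B_t}+s_{A,t}\,e,$$
where $e$, given $h$, is uniform on the sphere of radius $\sqrt d$ orthogonal to $h_{B_t}$. The coefficients $a_{A,t}$ and $s_{A,t}$ are bounded by a constant with probability tending to $1$.

Represent $e$ as a projected and normalized Gaussian vector. The law of large numbers shows that the empirical law of $(j_iz_i,j_ie_i)_{i\in B_t}$ converges in probability to $\mathcal N(0,I_2)$. The convergence holds for moments, and uniformly over half-planes. Dropping the indices of the coefficients,
$$j_iy_i^A=a\sqrt\theta+a\,j_iz_i+s\,j_ie_i. \tag{23}$$

Summing (23) over all blocks gives
$$j^\top y^A=\frac{\sqrt\theta}{1+\theta}\,h^\top y^A+o_{\mathbb P}(p).$$
Together with (22), this completes the proof of Theorem 3.3.

By (23), the statistic in step 3 of Algorithm 1 equals $2\theta^2a_{A,t}^4+o_{\mathbb P}(1)$. By (22), some $|a_{A,t}|$ is at least a positive constant, so the same is true for the selected pair. For that pair, (23) gives
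$$\Big|\frac1d\sum_{i\in B_t}j_i\operatorname{sign}(y_i^A)\Big|=\mathbb P\Big(|\mathcal N(0,1)|\le\frac{|a|\sqrt\theta}{\sqrt{a^2+s^2}}\Big)+o_{\mathbb P}(1),$$
which is bounded below by a positive constant with probability tending to $1$. The random signs outside $B_t$ contribute $O_{\mathbb P}(\sqrt n)$ to $\hat\jmath^\top j$, and $d/n\to\delta/\tau>0$.

Given $\theta>\theta^*$, choose any $\vartheta\in(\theta^*,\theta)$ with $\vartheta\ge\theta/2$. Algorithm 1 then proves part 2 of Theorem 3.2. □
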